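\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathbf{e}}
\newcommand{\NL}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the extremes and limit laws of Oppenheim expansions\\ on self-conformal fractals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the classical limit theorems for the Engel, Sylvester and Pierce series remain true when the expanded number is chosen according to the Cantor measure, or according to any non-atomic self-conformal measure of a finite real-analytic iterated function system, overlaps being allowed. The result covers the generalized Oppenheim expansions with integer valued digit rules in which no two distinct digits can follow each other in both orders, provided that the underlying distribution function is uniform or satisfies a curvature condition. For these expansions we couple the digit ratios with an i.i.d.\ sequence, up to exponentially small errors. In the uniform case this gives the Fr\'echet law, the asymptotic independence of maxima and minima, a Borel--Bernstein dichotomy, and the limit theorems for sums and products of the ratios. For Oppenheim series with a fixed digit rule, the condition on the digits is also necessary for the Fr\'echet law to hold for all such measures.
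\end{abstract}

\section{Introduction}

If $X_1,X_2,\dots$ are independent and $P(X_n>t)=1/t$ for $t\ge1$, their maxima obey the Fr\'echet law
\[
P\Big(\max_{k\le n}X_k\le ny\Big)\to e^{-1/y},\qquad y>0.
\]
Several sequences in number theory imitate this behaviour. Let
\[
x=\frac1{d_1}+\frac1{d_1d_2}+\frac1{d_1d_2d_3}+\cdots,\qquad 2\le d_1\le d_2\le\cdots,
\]
be the Engel series of a number chosen according to Lebesgue measure. The ratios $(d_{n+1}-1)/(d_n-1)$ obey the same Fr\'echet law, and $\log d_n$ satisfies the law of large numbers, the central limit theorem and the law of the iterated logarithm. Such results say nothing about the points of a null set, for instance the middle-third Cantor set. In this paper we prove that they hold there too.

\medskip\noindent
We work with the generalized Oppenheim random variables considered by Giuliano and Hadjikyriakou \cite{GH}. Since the measure is going to change, they must be defined as functions of a point. The data are functions $\varphi_n:\mathbb N\to\mathbb N$ (the \emph{digit rules}) and $q_n:\mathbb N^n\to[0,\infty)$, $n\ge1$, where $\mathbb N=\{1,2,\dots\}$, together with a continuous strictly increasing function $F$ on $[0,1]$ with $F(0)=0$ and $F(1)=1$. Put
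\[
H(t)=F(1/t)\quad(t\ge1),\qquad G=H^{-1}.
\]
For $x\in(0,1)$ start from $U_0=x$ and $\Phi_0=T_0=1$. For $n\ge1$ write
\[
\Phi_n=\varphi_n(B_n),\qquad Q_n=q_n(B_1,\dots,B_n),\qquad T_n=\Phi_n(1+Q_n).
\]
The digits $B_n$ and the ratios $R_n$ are defined recursively by
\begin{equation}\label{def}
Y_n=T_n\big(G(U_n)-1\big),\qquad B_{n+1}=\Phi_n+\lfloor Y_n\rfloor,\qquad R_n=1+\frac{\lfloor Y_n\rfloor}{T_n},
\end{equation}
and $U_{n+1}$ is either $U^*_{n+1}$ (a \emph{direct} step) or $1-U^*_{n+1}$ (an \emph{alternating} step), where
\[
U^*_{n+1}=\frac{U_n-H(R_n+1/T_n)}{H(R_n)-H(R_n+1/T_n)}.
\]
The type of each step is fixed in advance. We discard the countably many $x$ for which some $Y_n$ is an integer. Note that, for $n\ge1$,
\[
R_n=\frac{B_{n+1}+\varphi_n(B_n)Q_n}{\varphi_n(B_n)(1+Q_n)}.
\]
Under Lebesgue measure $U_n$ is uniform given $B_1,\dots,B_n$, and so the digits have the transition probabilities prescribed in \cite{GH}.

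\medskip\noindent
The classical expansions have $F(t)=t$, which we call the \emph{uniform case}. With $q_n=0$ and direct steps we obtain the Oppenheim series \cite{Gbook}, with denominators $d_n=B_n+1$. The rules $\varphi_n(h)=1$, $h$, $h(h+1)$ and $h(h+2)$ give respectively the L\"uroth, Engel and Sylvester series and the Cantor product of $1+x$. The Pierce series has $q_n=0$, $\varphi_n(h)=h+1$ and alternating steps.

The Oppenheim continued fractions \cite{FWW} are given by $x_1=x$, $B_n=\lfloor1/x_n\rfloor$ and $x_{n+1}=(1/x_n-B_n)/\Phi_n$. Here $x=(a_1+a_2x_{n+1})/(a_3+a_4x_{n+1})$, with coefficients $a_i\ge0$, $a_3>0$, which depend on $B_1,\dots,B_n$. These expansions are obtained from alternating steps and $Q_n=a_4/(a_3\Phi_n)$; the Engel continued fraction is the case $\varphi_n(h)=h$.

\medskip\noindent
For Lebesgue measure the theory is well developed. The limit theorems for the Engel and Sylvester series are due to Borel, L\'evy, and Erd\H os, R\'enyi and Sz\"usz (see \cite{ERS}), and those for the Pierce series to Shallit \cite{Sh}. Galambos \cite{Gbook,G76} treated Oppenheim series, including their large ratios. Continued fractions are studied in \cite{FWW,CM}. For the generalized variables, Giuliano \cite{Gi} proved a weak law for the sums, and Giuliano and Hadjikyriakou \cite{GH} proved the Fr\'echet law when $F$ is Lipschitz and $F(t)/t$ has a positive limit at $0$. Comparisons with independent variables go back to Vervaat \cite{V} and Williams \cite{W}. All this work rests on the explicit transition probabilities of the digits, which are lost under a singular measure. Information on dimension cannot replace them, because the exceptional set has Hausdorff dimension $1$ already for the law of large numbers for Engel series \cite{Wu}.

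For other expansions, typical points of fractals have been studied since the work of Cassels \cite{Ca} on normal numbers. See Hochman and Shmerkin \cite{HS}, Simmons and Weiss \cite{SW} for regular continued fractions, and B\'enard, He and Zhang \cite{BHZ} for Khintchine's theorem. Those results rely on an invariant probability measure, for an interval map or on a homogeneous space, whereas the digits considered here escape to infinity. To our knowledge even the law of large numbers for Engel series was not known for the Cantor measure.

\medskip\noindent
We make three assumptions.
\begin{enumerate}
\item[(A)] \emph{The measure.} $\mu$ is a non-atomic \emph{analytic self-conformal measure}. This means that $\mu$ is a probability measure on a compact interval $J\subset[0,1]$ and that $\mu=\sum_ip_i\,S_i\mu$, for finitely many weights $p_i>0$ and real-analytic maps $S_i:J\to J$ with $0<|S_i'|<1$. Here $S\mu$ is the image of $\mu$ under $S$. When the maps are affine, $\mu$ is called \emph{self-similar}.
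\item[(B)] \emph{Irreversibility.} With $\psi=\min_n\varphi_n$, there are no two integers $h\ne k$ such that $\psi(h)\le k$ and $\psi(k)\le h$.
\item[(C)] \emph{Curvature.} $H\in C^2[1,\infty)$, and for some $a>0$ the function $t^{a+2}H''(t)$ lies between two positive constants.
\end{enumerate}
No separation condition is required in (A). Examples are Lebesgue measure, the Cantor measure, all Bernoulli convolutions (rescaled to $[0,1]$), and the Bernoulli measures on the numbers whose partial quotients lie in a given finite set with at least two elements. Condition (B) holds whenever $\varphi_n(h)\ge h$ for all $n$ and $h$. It therefore holds for all the specific expansions named above except the L\"uroth series. Condition (C) holds for $F(t)=t^a$, and in particular in the uniform case.

\medskip\noindent
Our main result, Theorem \ref{main}, says that under (A), (B) and (C) a point $\xi$ with law $\mu$ can be coupled with i.i.d.\ variables $X_n$, with $P(X_n>t)=F(1/t)$, in such a way that
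\[
P\big(|R_n(\xi)-X_n|>e^{-cn}\big)\le Ce^{-cn}.
\]
The constants depend only on $\mu$ and $F$. The classical limit theorems then carry over to $\mu$. Theorem \ref{char} is a converse: an Oppenheim series with a fixed digit rule obeys the Fr\'echet law for all the measures in (A) if and only if it satisfies (B).

Every branch of the algorithm is affine, so no single branch can smooth a measure. However, when $T_n$ is large the branches taken together are close to the map $u\mapsto\pm T_n(G(u)-1)$ modulo $1$, which is curved. Kaufman \cite{K} discovered that curved images of the Cantor measure have polynomial Fourier decay, and we use the general forms of this phenomenon found in \cite{BB,ACWW,ARW,BS}. To apply them at every step, we have to show that the digits grow and that the point does not stay close to the ends of its cylinders. The device of conditioning on a piece of the fractal whose size matches the current step comes from \cite{HS}.

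\medskip\noindent
Section 2 collects the facts on cylinders and on Fourier transforms. Section 3 contains the estimates on the growth of the digits and on the position of the point. The coupling is constructed in Section 4 and applied to extremes and sums in Section 5. The converse is proved in Section 6.

\medskip\noindent
Conditions (A), (B) and (C) are in force in Sections 2--5. The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise indicated they depend only on $F$ and on $\mu$ (with its generating system), and so do the constants implied by $O(\cdot)$ and $\asymp$. We write $|I|$ for the length of an interval, $\{y\}$ for the fractional part, and $\ee(y)=e^{2\pi iy}$.

\section{Preliminaries}

Put $f=-H'$. By (C) and $H(\infty)=0$, the function $f$ is decreasing, $f(t)\asymp t^{-a-1}$ and $H(t)\asymp t^{-a}$. Since $G'=-1/f(G)$ and $G''=H''(G)/f(G)^3$, we get
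\begin{equation}\label{G}
|G'(u)|\asymp u^{-1-1/a},\qquad G''(u)\asymp u^{-2-1/a},\qquad 0<u\le1.
\end{equation}
The points with prescribed digits $B_1,\dots,B_n$ form an open interval, called a \emph{cylinder of rank $n$}, and $U_n$ maps it affinely onto $(0,1)$. Its \emph{children} are the cylinders of rank $n+1$ contained in it. We denote by $I_n=I_n(x)$ the cylinder of rank $n$ containing $x$, and we put $I_0=[0,1]$.

\begin{lemma}\label{cyl}
Let $\vartheta=1-H(2)<1$. For every $n\ge0$:
\begin{enumerate}
\item[(i)] the lengths of two adjacent children of $I_n$ differ by a factor at most $C$;
\item[(ii)] $|I_{n+1}|\le\min(\vartheta,C/T_n)\,|I_n|$;
\item[(iii)] $G(U_n)=R_n+\{Y_n\}/T_n$ and $U^*_{n+1}=1-\{Y_n\}+O(1/T_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the coordinate $U_n$ the children have lengths $\int_t^{t+1/T_n}f$, where $t=1+j/T_n$ and $j\ge0$. The longest is the first, whose length is $1-H(1+1/T_n)$. As $T_n\ge1$, this gives (ii). Since $|f'|\le Cf$, the ratio of two values of $f$ on an interval of length $2/T_n$ lies between $e^{-C/T_n}$ and $e^{C/T_n}$. This gives (i). The first formula in (iii) is immediate from \eqref{def}, and the second follows from
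\[
U^*_{n+1}=\int_{G(U_n)}^{R_n+1/T_n}f\ \Big/\int_{R_n}^{R_n+1/T_n}f.\qedhere
\]
\end{proof}

Under (B) the digits need not be monotone. We measure their size by
\[
N_n=\min\big(B_n,\psi(B_n)\big),\qquad n\ge1.
\]
Clearly $N_n\le\Phi_n\le T_n$. If $\varphi_n(h)\ge h$ for all $n$ and $h$, then $N_n=B_n$.

\begin{lemma}\label{irr}
\begin{enumerate}
\item[(i)] For every real $b$, at most one integer $k>b$ satisfies $\psi(k)\le b$.
\item[(ii)] The sequence $(N_n)$ is nondecreasing.
\item[(iii)] For $b\in\mathbb N$, at most $(n+1)^{b+1}$ cylinders of rank $n$ have $N_n\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two integers as in (i) would violate (B).

Suppose that $B_{n+1}\ne B_n$. We have $B_{n+1}\ge\psi(B_n)\ge N_n$, so (B) gives $\psi(B_{n+1})>B_n\ge N_n$. Hence $N_{n+1}\ge N_n$, and equality forces $B_{n+1}=N_n\le B_n$. This proves (ii), and it shows that the pairs $(N_n,-B_n)$ are nondecreasing in the lexicographic order.

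Thus the digits are monotone for a fixed total order on $\mathbb N$, and the word $B_1\dots B_n$ is determined by the number of occurrences of each letter. If $N_n\le b$, all its letters lie in $\{k:\min(k,\psi(k))\le b\}$. By (i) this set has at most $b+1$ elements, and (iii) follows.
\end{proof}

We turn to the measure. A measure $\nu$ has \emph{polynomial Fourier decay} if $\int\ee(\lambda x)\,d\nu(x)=O(|\lambda|^{-\eta})$ for some $\eta>0$. A finite system of $C^2$ maps $S_i$ with attractor $\Sigma$ is \emph{linearizable} if there is a $C^2$ diffeomorphism $h$, defined near $\Sigma$, such that $(h\circ S_i\circ h^{-1})''=0$ on $h(\Sigma)$ for all $i$. We use two known results.

\begin{theorem}\label{known}
\begin{enumerate}
\item[(i)] \textup{(Baker and Banaji \cite[Corollary 1.5]{BB}; see also \cite{ACWW}.)} Let $\mu_0$ be a non-atomic self-similar measure, generated by affine contractions of $[0,1]$. There are $C,\eta,\kappa>0$ such that, for all $\lambda\neq0$ and all $g\in C^2[0,1]$ with nowhere vanishing $g''$,
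\[
\Big|\int\ee(\lambda g)\,d\mu_0\Big|\le C\big(1+\|g'\|_\infty+\|g'\|_\infty^{-\kappa}+\|g''\|_\infty\big)\big(1+(\min|g''|)^{-\kappa}\big)|\lambda|^{-\eta}.
\]
\item[(ii)] \textup{(Algom, Rodriguez Hertz and Wang \cite[Theorem 1.1]{ARW}; see also \cite{BS}.)} Consider finitely many $C^2$ maps $S_i$ of a compact interval into itself, with $0<|S_i'|<1$. If this system is not linearizable, then each of its non-atomic self-conformal measures has polynomial Fourier decay.
\end{enumerate}
\end{theorem}

Part (ii) says nothing about uniformity. The next lemma recovers the uniformity we need by a category argument. Neither of them is needed when $\mu$ is self-similar. We write $\NL g=g''/g'$ and recall that
\begin{equation}\label{chain}
\NL(g\circ S)=\NL S+S'\cdot(\NL g)\circ S .
\end{equation}

\begin{lemma}\label{baire}
Let $\mathcal D=\{g\in C^2(J):g'>0\}$, and suppose that $g\mu$ has polynomial Fourier decay for every $g\in\mathcal D$. Then for every set $\mathcal K\subset\mathcal D$ which is compact in $C^2(J)$ there are $C_{\mathcal K},\eta>0$ such that
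\[
\Big|\int\ee(\lambda g)\,d\mu\Big|\le C_{\mathcal K}|\lambda|^{-\eta}\qquad(g\in\mathcal K,\ \lambda\ne0).
\]
\end{lemma}

\begin{proof}
Let $\mathcal A_j$ be the set of all $g\in\mathcal D$ such that $|\int\ee(\lambda g)\,d\mu|\le j|\lambda|^{-1/j}$ for all $\lambda\ne0$. These sets cover $\mathcal D$, and each is closed in $\mathcal D$, even for uniform convergence.

Fix $g_0\in\mathcal D$ and $y\in J$. The set $\mathcal X=\{h\in\mathcal D:\NL h(y)=\NL g_0(y)\}$ is a nonempty open subset of a closed linear subspace of $C^2(J)$. By Baire's theorem some $\mathcal A_j$ contains a neighbourhood in $\mathcal X$ of some $h\in\mathcal X$.

We claim that $\mathcal A_j$ contains a ball of $C^2(J)$ centred at $h$. If $h_1$ is $C^2$-close to $h$, then $s=\NL g_0(y)\,h_1'(y)-h_1''(y)$ is small. The functions
\[
h_1(x)+sm^{-2}\big(1-\cos m(x-y)\big),\qquad m\ge1,
\]
lie in $\mathcal X$ and are all $C^2$-close to $h$, so they lie in $\mathcal A_j$. They converge uniformly to $h_1$, and hence $h_1\in\mathcal A_j$. This proves the claim. Let $2d$ be the radius of the ball.

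Choose $d'>0$ so small that $\|h_1-h\|_{C^2}<d$ whenever $h_1(y)=h(y)$, $h_1'(y)=h'(y)$ and $\|\NL h_1-\NL h\|_\infty\le2d'$. Choose a continuous function $\chi_0:J\to[0,1]$ which equals $1$ on a relatively open interval $O\ni y$ and vanishes where $|\NL g_0-\NL h|\ge d'$. For $g\in\mathcal D$ with $\|\NL g-\NL g_0\|_\infty<d'$, define $\tilde g$ by
\[
\NL\tilde g=\NL h+\chi_0\,(\NL g-\NL h),\qquad\tilde g(y)=h(y),\qquad\tilde g'(y)=h'(y).
\]
Then $\|\tilde g-h\|_{C^2}<d$. Moreover $g-b\tilde g$ is constant on $O$, where $b=g'(y)/h'(y)$.

Let $\chi:J\to[0,1]$ be smooth and vanish outside $O$. We can write $\chi=\ee(v)+\ee(-v)$ with the smooth function $v=(2\pi)^{-1}\arccos(\chi/2)$. Therefore
\[
\Big|\int\chi\,\ee(\lambda g)\,d\mu\Big|\le\sum_\pm\Big|\int\ee\Big(\lambda b\Big(\tilde g\pm\frac v{\lambda b}\Big)\Big)d\mu\Big|\le2j|\lambda b|^{-1/j}
\]
as soon as $|\lambda b|\ge\|v\|_{C^2}/d$. This is a polynomial bound, uniform for $g$ near $g_0$.

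Now let $y$ vary. A partition of unity subordinate to finitely many of the intervals $O$ gives a polynomial bound for $\int\ee(\lambda g)\,d\mu$ which is uniform in a neighbourhood of $g_0$. Finitely many such neighbourhoods cover $\mathcal K$.
\end{proof}

For a word $w=i_1\dots i_m$, possibly empty, put $S_w=S_{i_1}\circ\dots\circ S_{i_m}$ and $J_w=S_w(J)$. Let $L_w$ be the increasing affine map of $J_w$ onto $[0,1]$. We call $\nu_w=L_wS_w\mu$ a \emph{rescaled piece} of $\mu$.

\begin{proposition}\label{pieces}
The system generating $\mu$ can be chosen so that, for some $\rho\in(0,|J|]$, some $\alpha\in(0,1)$ and some $\eta,\kappa>0$, the following statements hold for all words $w$.
\begin{enumerate}
\item[(i)] $|J_{wi}|\ge\rho|J_w|$ for every letter $i$.
\item[(ii)] $\nu_w(E)\le C|E|^\alpha$ for every interval $E$.
\item[(iii)] For every $L\ge1$ there is $C_L$, independent of $w$, with the following property. If $C_L|J_w|\le\delta\le1$, and $g\in C^2[0,1]$ satisfies $1/L\le|g'|\le L$ and $\delta\le|g''|\le L$, then
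\[
\Big|\int\ee(\lambda g)\,d\nu_w\Big|\le C_L\,\delta^{-\kappa}\lambda^{-\eta}\qquad(\lambda>0).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Iterating \eqref{chain} and summing geometric series, we see that $\NL S_w$ and $(\NL S_w)'$ are bounded uniformly in $w$. Hence the maps $L_w\circ S_w$ are bounded in $C^3(J)$, and
\begin{equation}\label{dist}
|(L_w\circ S_w)'|\asymp1 .
\end{equation}
This gives (i). For (iii) we distinguish two cases.

\smallskip\noindent
\emph{Case 1: for some $k$, the system of the maps $S_w$ with $w$ of length $k$ is linearizable.} This system also generates $\mu$, and we use it in place of the original one. Let $h$ be a linearizing map and let $\phi=\NL h$. By \eqref{chain},
\begin{equation}\label{coh}
\phi=\NL S_i+S_i'\cdot\phi\circ S_i\qquad\text{for all }i
\end{equation}
on the attractor $\Sigma$. Iterating this for $i=1$ shows that $\phi$ agrees on $\Sigma$ with
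\[
\phi_1=\sum_{m\ge0}(S_1^m)'\cdot(\NL S_1)\circ S_1^m .
\]
The series converges uniformly on a complex neighbourhood of $J$, so $\phi_1$ is analytic. Since $\Sigma$ is infinite, $\phi_1$ satisfies \eqref{coh} on all of $J$.

Let $h_1:J\to[0,1]$ be the increasing diffeomorphism with $\NL h_1=\phi_1$. By \eqref{chain} the maps $A_i=h_1\circ S_i\circ h_1^{-1}$ are affine. They are contractions, as one sees by differentiating at their fixed points. So $\mu_0=h_1\mu$ is self-similar, and $\nu_w=\Theta_w\mu_0$ with $\Theta_w=L_w\circ h_1^{-1}\circ A_w$. We have $|\Theta_w'|\asymp1$ and $|\Theta_w''|\le C|J_w|$. If $C_L$ is large enough, then
\[
|(g\circ\Theta_w)''|\ge c\delta-CL|J_w|\ge c\delta/2 ,
\]
and (iii) follows from Theorem \ref{known}(i), applied to $g\circ\Theta_w$.

\smallskip\noindent
\emph{Case 2: none of these systems is linearizable.} Let $g\in\mathcal D$. The measure $g\mu$ is self-conformal for the maps $g\circ S_w\circ g^{-1}$, with $w$ of length $k$. These are contractions when $k$ is large, and they form a system which is not linearizable. By Theorem \ref{known}(ii), the hypothesis of Lemma \ref{baire} holds.

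By \eqref{dist} and the $C^3$ bound, the maps $\pm L_w\circ S_w$, with the sign that makes them increasing, lie in a compact subset of $\mathcal D$. So for some $\eta'\in(0,1)$,
\begin{equation}\label{unif}
\Big|\int\ee(\lambda z)\,d\nu_w(z)\Big|\le C|\lambda|^{-\eta'}\qquad\text{for all }w.
\end{equation}
Now let $g$ be as in (iii). We may assume $\lambda>1$. Write $\nu_w$ as a convex combination of the measures $L_wS_{wv}\mu$, where $v$ runs over the minimal words with $|J_{wv}|\le\lambda^{-2/3}|J_w|$. On $L_w(J_{wv})$ the function $\lambda g$ differs from a tangent line by at most $L\lambda^{-1/3}$. By (i), the tangent line contributes a Fourier coefficient of $\nu_{wv}$ at a frequency of modulus at least $\rho\lambda^{1/3}/L$. Thus \eqref{unif} gives (iii) with $\eta=\eta'/3$.

\smallskip\noindent
In both cases some image $\nu$ of $\mu$ under a $C^2$ diffeomorphism has polynomial Fourier decay, with an exponent $\alpha\in(0,1)$. (In Case 1, apply Theorem \ref{known}(i) to $g(z)=z+z^2$.) Esseen's concentration inequality gives
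\[
\nu(E)\le C|E|\int_{|\lambda|\le1/|E|}|\hat\nu(\lambda)|\,d\lambda\le C|E|^\alpha .
\]
The same bound then holds for $\mu$, and (ii) follows from \eqref{dist}.
\end{proof}

\section{Some moment inequalities}

Let $i_1,i_2,\dots$ be independent letters with law $(p_i)$. Put $\mathcal F_m=\sigma(i_1,\dots,i_m)$ and $J(m)=J_{i_1\dots i_m}$. The intervals $J(m)$ shrink to a point $\xi$ with law $\mu$. Since $\mu$ has no atoms, the expansion of $\xi$ is defined almost surely, and from now on $B_n,U_n,I_n,\dots$ are evaluated at $\xi$.

If $\sigma$ is an almost surely finite stopping time, the conditional law of $\xi$ given $\mathcal F_\sigma$ is $S_w\mu$, where $w=i_1\dots i_\sigma$. Put $\beta=\alpha/2$. By Proposition \ref{pieces}(ii), every $\mathcal F_\sigma$-measurable point $y$ satisfies
\begin{equation}\label{neg}
E\Big[\Big(\frac{|J(\sigma)|}{|\xi-y|}\Big)^\beta\,\Big|\,\mathcal F_\sigma\Big]\le C .
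\end{equation}
Let $\sigma_n$ be the first $m$ for which $J(m)$ is contained in a cylinder of rank $n$; this cylinder is necessarily $I_n$. These are almost surely finite stopping times, and $0=\sigma_0\le\sigma_1\le\cdots$. Define
\[
\HH_n=\mathcal F_{\sigma_n},\qquad W_n=\frac{|I_n|}{|J(\sigma_n)|},\qquad D_n=\frac{|I_n|}{\dist(\xi,\partial I_n)}=\frac1{\min(U_n,1-U_n)} .
\]
The variables $B_1,\dots,B_n$ and $W_n$ are $\HH_n$-measurable, and
\begin{equation}\label{WD}
1\le W_n\le D_n/\rho .
\end{equation}
Indeed, if $\sigma_n\ge1$, then $J(\sigma_n-1)$ contains $\xi$ and an endpoint of $I_n$, and Proposition \ref{pieces}(i) applies. If $\sigma_n=0$, then $W_n\le1/|J|\le1/\rho$.

A large value of $W_n$ means that the conditional law of $U_n$ is confined to a short interval. The first inequality shows that this defect tends to be reduced at the next step when $T_n$ is large.

\begin{lemma}\label{step}
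For every $n\ge0$,
\[
E[D_{n+1}^\beta\mid\HH_n]\le C+C\,(W_n/T_n)^\beta .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first $m\ge\sigma_n$ for which $J(m)$ meets at most two children of $I_n$. This is a stopping time, and $\sigma\le\sigma_{n+1}$.

If $\sigma>\sigma_n$, then $J(\sigma-1)$ meets at least three consecutive children, one of which is $I_{n+1}$. So it contains $I_{n+1}$ or a child adjacent to it, and Lemma \ref{cyl}(i) gives $|I_{n+1}|\le C|J(\sigma)|$. If $\sigma=\sigma_n$, Lemma \ref{cyl}(ii) gives $|I_{n+1}|\le C(W_n/T_n)|J(\sigma)|$. In both cases
\[
D_{n+1}\le C\Big(1+\frac{W_n}{T_n}\Big)\max_y\frac{|J(\sigma)|}{|\xi-y|},
\]
where $y$ runs over the endpoints of the children that meet $J(\sigma)$. There are at most four such points, and they are $\mathcal F_\sigma$-measurable. It remains to apply \eqref{neg}.
\end{proof}

The second inequality shows that the digits grow when $W_n$ is not large.

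\begin{lemma}\label{grow}
For every $\omega\ge1$ there are $b_0\in\mathbb N$ and $\gamma\in(0,1)$, depending only on $\omega$, $\mu$ and $F$, such that for all $n\ge1$
\[
E[N_n/N_{n+1}\mid\HH_n]\le1-\gamma\qquad\text{on }\{W_n\le\omega,\ N_n>b_0\}.
\]
\end{lemma}

\begin{proof}
On $\{W_n\le\omega\}$, Proposition \ref{pieces}(ii) shows that, given $\HH_n$, the variable $U_n$ falls in an interval of length $r$ with probability at most $C(\omega r)^\alpha$. So we can choose $d>0$ such that $G(U_n)>1+2d$ with conditional probability at least $3/4$. When this happens and $N_n\ge1/d$, we have
\[
B_{n+1}>\Phi_n+2dT_n-1\ge(1+d)N_n .
\]
By Lemma \ref{irr}(i), at most one integer $k>(1+d)N_n$ has $\psi(k)\le(1+d)N_n$. By Lemma \ref{cyl}(ii), the conditional probability that $B_{n+1}$ equals this integer is at most $C(\omega/N_n)^\alpha$. This is at most $1/4$ if $N_n>b_0$ and $b_0\ge1/d$ is large enough.

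Hence $N_{n+1}\ge(1+d)N_n$ with conditional probability at least $1/2$. Since $N_{n+1}\ge N_n$ always, we may take $\gamma=d/(2+2d)$.
\end{proof}

Each of the two lemmas needs what the other provides. We combine them in one drift function of Foster--Lyapunov type (see \cite{MT} for this method).

\begin{proposition}\label{moments}
There is $c_1>0$, depending only on $\mu$ and $F$, such that for all $n\ge1$
\[
E[D_n^\beta]\le C,\qquad E[1/N_n]\le Ce^{-c_1n}.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{step} and \eqref{WD} we have $E[W_1^\beta]\le C$, and there is a constant $A\ge1$ such that
\[
E[W_{n+1}^\beta\mid\HH_n]\le A+A(W_n/N_n)^\beta\qquad(n\ge1).
\]
Define $\omega$ by $\omega^\beta=4A$, take $b_0$ and $\gamma$ from Lemma \ref{grow}, and fix an integer $b\ge b_0$ with $Ab^{-\beta}\le1/4$.

We first bound $s_n=E[W_n^\beta;\,N_n\le b]$. In the following sum $I$ runs over the cylinders of rank $n$ with $N_n\le b$. By \eqref{WD}, by \eqref{neg} with $\sigma=0$, and by Lemmas \ref{cyl}(ii) and \ref{irr}(iii),
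\[
s_n\le\rho^{-\beta}\sum_I|I|^\beta\int\dist(x,\partial I)^{-\beta}d\mu(x)\le C(n+1)^{b+1}\vartheta^{\beta n}\le Ce^{-cn}.
\]
Since $E[W_{n+1}^\beta]\le A+\frac14E[W_n^\beta]+As_n$, the sequence $E[W_n^\beta]$ is bounded. By Lemma \ref{step}, so is $E[D_n^\beta]$.

For the second bound put $K=2A/\gamma$ and
\[
\Lambda_n=\frac{K+W_n^\beta}{N_n}.
\]
We use $N_{n+1}\ge N_n$ in each of the following three cases. On $\{N_n>b,\ W_n\le\omega\}$, Lemma \ref{grow} gives
\[
N_n\,E[\Lambda_{n+1}\mid\HH_n]\le K(1-\gamma)+A+\tfrac14W_n^\beta\le\Big(1-\frac\gamma2\Big)(K+W_n^\beta).
\]
On $\{N_n>b,\ W_n>\omega\}$ we have $W_n^\beta>4A$, and so
\[
N_n\,E[\Lambda_{n+1}\mid\HH_n]\le K+A+\tfrac14W_n^\beta\le K+\tfrac12W_n^\beta\le\frac{K+2A}{K+4A}\,(K+W_n^\beta).
\]
On $\{N_n\le b\}$ we have $E[\Lambda_{n+1}\mid\HH_n]\le(K+2A)W_n^\beta$. Altogether,
\[
E[\Lambda_{n+1}]\le(1-c)E[\Lambda_n]+(K+2A)s_n .
\]
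Hence $E[\Lambda_n]$ decays exponentially, and so does $E[1/N_n]$.
\end{proof}

\section{Approximation by independent random variables}

Let $\eta,\kappa$ be as in Proposition \ref{pieces}, and put
\[
\theta=\frac{c_1\eta}{4(\kappa+\eta)},\qquad\varepsilon_n=e^{-\theta n}.
\]
Let $\tau_n$ be the first $m\ge\sigma_n$ such that $|J(m)|\le\varepsilon_n|I_n|$. These are almost surely finite stopping times, and $0=\tau_0\le\tau_1\le\cdots$. Put $\GG_n=\mathcal F_{\tau_n}$. For $n\ge1$ let $[u_n,u_n+r_n]\subset(0,1)$ be the image of $J(\tau_n)$ in the coordinate $U_n$. The variables $u_n$ and $r_n$ are $\GG_n$-measurable, and
\begin{equation}\label{un}
0\le U_n-u_n\le r_n\le\varepsilon_n .
\end{equation}
Thus $\GG_n$ almost determines $U_n$. We now show that it carries almost no information about $U_{n+1}$.

\begin{proposition}\label{equi}
Let $\Psi_n(t)=P(u_{n+1}\le t\mid\GG_n)$ and $\Delta_n=\sup_{0\le t\le1}|\Psi_n(t)-t|$. Then $E[\Delta_n]\le Ce^{-cn}$ for all $n\ge0$.
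\end{proposition}

\begin{proof}
Since $\Delta_n\le1$, we may assume that $n$ exceeds a constant depending on $\mu$ and $F$. Consider the event
\[
\Gamma_n=\big\{r_n\ge\rho\varepsilon_n,\quad u_n\ge\varepsilon_n,\quad T_n\ge e^{c_1n/2}\big\}\in\GG_n .
\]
If $\tau_n>\sigma_n$, then $r_n\ge\rho\varepsilon_n$ by Proposition \ref{pieces}(i). If $\tau_n=\sigma_n$, then $r_n=1/W_n\ge\rho/D_n$. Together with \eqref{un}, this shows that the first two conditions in $\Gamma_n$ hold whenever $D_n\le1/(2\varepsilon_n)$. By Proposition \ref{moments} and Markov's inequality,
\begin{equation}\label{bad}
P(\Gamma_n^c)\le C\varepsilon_n^\beta+Ce^{-c_1n/2}.
\end{equation}

Condition on $\GG_n$ and assume that $\Gamma_n$ occurs. Then $U_n$ equals $u_n+r_nz$ or $u_n+r_n(1-z)$, where $z$ has law $\nu_w$ and $w=i_1\dots i_{\tau_n}$. The two cases are treated in the same way, so consider the first. We have $Y_n=\lambda g(z)-T_n$, where
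\[
\lambda=T_nr_n|G'(u_n)|,\qquad g(z)=\frac{G(u_n+r_nz)}{r_n|G'(u_n)|}.
\]
Since $r_n\le u_n$, the estimates \eqref{G} give
\[
|g'|\asymp1,\qquad|g''|\asymp\frac{r_n}{u_n}\in[\rho\varepsilon_n,1],\qquad\lambda\ge cT_n\varepsilon_n .
\]
Moreover $|J_w|\le\varepsilon_n\vartheta^n$. So for large $n$ Proposition \ref{pieces}(iii) applies, with a constant $L$ and with $\delta=c\varepsilon_n$. For every integer $k\ge1$ it gives
\[
\big|E[\ee(kY_n)\mid\GG_n]\big|\le C\varepsilon_n^{-\kappa-\eta}(kT_n)^{-\eta}\le Ck^{-\eta}e^{-c_1\eta n/4}.
\]
By the Erd\H os--Tur\'an inequality,
\[
\sup_{0\le t\le1}\big|P(\{Y_n\}\le t\mid\GG_n)-t\big|\le C\sum_{k\ge1}\frac1k\big|E[\ee(kY_n)\mid\GG_n]\big|\le Ce^{-c_1\eta n/4}.
\]
By Lemma \ref{cyl}(iii) and \eqref{un}, the variable $u_{n+1}$ lies within $C/T_n+\varepsilon_{n+1}$ of $1-\{Y_n\}$ if the step is direct, and of $\{Y_n\}$ if it is alternating. Hence $\Delta_n\le Ce^{-cn}$ on $\Gamma_n$, and \eqref{bad} completes the proof.
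\end{proof}

We can now prove the main result. The independent variables are built one at a time from conditional laws, in the spirit of Berkes and Philipp \cite{BP}.

\begin{theorem}\label{main}
Assume \textup{(A), (B)} and \textup{(C)}. On a suitable probability space there are a point $\xi$ with law $\mu$ and i.i.d.\ variables $X_1,X_2,\dots$, with $P(X_n>t)=F(1/t)$ for $t\ge1$, such that
\begin{equation}\label{couple}
P\big(|R_n(\xi)-X_n|>e^{-cn}\big)\le Ce^{-cn}\qquad(n\ge1).
\end{equation}
The constants $c,C>0$ depend only on $\mu$ and $F$. For every $n$, the sequence $(X_k)_{k>n}$ is independent of $(B_1,\dots,B_n)$. Moreover $\sum_n|R_n-X_n|<\infty$ almost surely.
\end{theorem}

\begin{proof}
Adjoin i.i.d.\ variables $\zeta_1,\zeta_2,\dots$, uniform on $(0,1)$ and independent of the letters, and put $\GG_n'=\GG_n\vee\sigma(\zeta_1,\dots,\zeta_n)$. For $n\ge0$ define
\[
V_{n+1}=(1-\zeta_{n+1})\,\Psi_n(u_{n+1}-)+\zeta_{n+1}\,\Psi_n(u_{n+1}).
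\]
The conditional distribution function of $u_{n+1}$ given $\GG_n'$ is $\Psi_n$. So $V_{n+1}$ is uniform on $(0,1)$ given $\GG'_n$; this is the usual distributional transform \cite{Ru}. Also $V_{n+1}$ is $\GG'_{n+1}$-measurable. It follows that the $V_n$ are i.i.d.\ and that $(V_k)_{k>n}$ is independent of $\GG_n'$. The variables $X_n=G(V_n)$ therefore have the stated law and the stated independence property.

By construction $|V_{n+1}-u_{n+1}|\le\Delta_n$. Thus \eqref{un} and Proposition \ref{equi} give
\[
E|U_n-V_n|\le Ce^{-c_2n}
\]
for some $c_2>0$. Put $c_3=c_2/(4+4/a)$. Outside an event of probability at most $Ce^{-cn}$ we have
\[
|U_n-V_n|\le e^{-c_2n/2},\qquad V_n\ge2e^{-c_3n},\qquad T_n\ge e^{c_1n/2}.
\]
Then both $U_n$ and $V_n$ are at least $e^{-c_3n}$. By Lemma \ref{cyl}(iii) and \eqref{G},
\[
|R_n-X_n|\le\frac1{T_n}+|G(U_n)-G(V_n)|\le e^{-c_1n/2}+Ce^{-c_2n/4}.
\]
After adjusting the constants we obtain \eqref{couple}. The last assertion follows from the Borel--Cantelli lemma.
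\end{proof}

\section{The asymptotic behaviour of extremes and sums}

As in \cite{GH}, put
\[
M_n=\max_{1\le k\le n}R_k,\qquad Z_n=\min_{1\le k\le n}R_k .
\]
Let $\mathcal E$ be the set of points such that $R_k>1$ for all $k\ge1$.

\begin{corollary}\label{extremes}
Assume \textup{(A), (B)} and \textup{(C)}.
\begin{enumerate}
\item[(i)] For all $n\ge1$,
\[
\sup_{t\ge1}\big|\mu(M_n\le t)-\big(1-F(1/t)\big)^n\big|\le Cn^{-c}.
\]
\item[(ii)] Suppose that $F(t)\sim\ell t^a$ as $t\downarrow0$, and put $a_n=(\ell n)^{1/a}$. Then, for $y>0$ and $z\ge0$,
\begin{gather*}
\mu(M_n\le ya_n)\to e^{-y^{-a}},\qquad\mu\big(n(Z_n-1)>z\big)\to\mu(\mathcal E)\,e^{-F'(1)z},\\
\mu\big(M_n\le ya_n,\ n(Z_n-1)>z\big)\to e^{-y^{-a}}\,\mu(\mathcal E)\,e^{-F'(1)z}.
\end{gather*}
\item[(iii)] For every sequence $t_n\ge1$, the set where $R_n>t_n$ infinitely often has $\mu$-measure $0$ if $\sum_nF(1/t_n)<\infty$, and $\mu$-measure $1$ otherwise.
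\end{enumerate}
\end{corollary}

\begin{proof}
The density $f$ of $X_k$ is bounded. So \eqref{couple} implies that, for every $m\ge1$ and arbitrary real numbers $t_k$,
\begin{equation}\label{levels}
P\big(\mathbf 1_{\{R_k>t_k\}}\ne\mathbf 1_{\{X_k>t_k\}}\text{ for some }k\ge m\big)\le Ce^{-cm}.
\end{equation}
Part (iii) follows from \eqref{levels} and the Borel--Cantelli lemmas for $(X_k)$.

For (i) we may assume that $n$ is large. Choose $m\asymp\log n$ so that the right-hand side of \eqref{levels} is at most $1/n$. By Proposition \ref{moments},
\[
P(R_k>t)\le P\big(U_k<H(t)\big)\le CH(t)^\beta,
\]
and the same bound holds for $X_k$. The difference in (i) is therefore at most $1/n+CmH(t)^\beta$. This proves the estimate for $t\ge t_0=n^{1/(2a)}$. For $t<t_0$ it follows by monotonicity, because $(1-H(t_0))^n\le e^{-c\sqrt n}$.

For (ii), fix $m$ and let $\mathcal E_m=\{R_k>1\text{ for }1\le k<m\}$. This event depends only on $B_1,\dots,B_m$, so it is independent of $(X_k)_{k>m}$. Consider the conditions
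\[
1+z/n<R_k\le ya_n,\qquad1\le k\le n .
\]
As $n\to\infty$, the event defined by those with $k<m$ increases to $\mathcal E_m$. For $k\ge m$ we can replace $R_k$ by $X_k$ at a total cost $Ce^{-cm}$, by \eqref{levels}. The resulting condition on $X_m$ holds with probability tending to $1$. Hence the joint probability equals
\[
\mu(\mathcal E_m)\big(H(1+z/n)-H(ya_n)\big)^{n-m}+O(e^{-cm})+o(1).
\]
Let $n\to\infty$ and then $m\to\infty$, noting that $f(1)=F'(1)$. This gives the joint limit. The two marginal limits are obtained in the same way, by omitting one of the two inequalities.
\end{proof}

\begin{remark}
The factor $\mu(\mathcal E)$ appears because $Z_n$ stays equal to $1$ once a smallest admissible digit has occurred. It is also present for Lebesgue measure. For the Engel series it then equals $\prod_{k\ge2}(1-k^{-2})=1/2$, by R\'enyi's theorem \cite{Re} that the multiplicities of the denominators are independent and geometric. The resulting limit law has an atom, so the extremal types statement in \cite[Section 5]{GH} does not hold in the form given there. Its proof relies on a proposition about levels tending to $0$, whereas here the levels for $1/Z_n$ tend to $1$. No result of \cite{GH} is used in our proofs.
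\end{remark}

The next result transfers the almost sure theory as a whole.

\begin{corollary}\label{transfer}
Assume \textup{(A), (B)} and \textup{(C)}. Let $\mathcal P\subset[1,\infty)^{\mathbb N}$ be a Borel set such that two sequences with absolutely summable difference either both belong to $\mathcal P$ or both do not. Then the set $\{x:(R_n(x))_{n\ge1}\in\mathcal P\}$ has the same measure for $\mu$ as for Lebesgue measure, and this measure is $0$ or $1$.
\end{corollary}

\begin{proof}
Theorem \ref{main} applies to both measures and shows that both values equal $P((X_n)\in\mathcal P)$. This is the probability of a tail event.
\end{proof}

\begin{corollary}\label{classical}
Assume \textup{(A)} and \textup{(B)}, let $F(t)=t$, and put $\Pi_n=R_1\cdots R_n$.
\begin{enumerate}
\item[(i)] Under $\mu$, the variables $(\log\Pi_n-n)/\sqrt n$ converge in law to the standard normal distribution. For $\mu$-almost every $x$,
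\[
\limsup_{n\to\infty}\frac{\pm(\log\Pi_n-n)}{\sqrt{2n\log\log n}}=1,\qquad\text{and in particular}\quad\Pi_n^{1/n}\to e .
\]
\item[(ii)] Part \textup{(i)} remains true with $\Pi_n$ replaced by $B_{n+1}$ for the Engel and Pierce series, and by $B_{n+1}/(B_1\cdots B_n)$ for the Sylvester series.
\item[(iii)] Under $\mu$, the variables $n^{-1}\sum_{k=1}^nR_k-\log n$ converge in law to a stable distribution of index $1$, which depends neither on $\mu$ nor on the expansion.
\item[(iv)] For $\mu$-almost every $x$,
\[
\lim_{n\to\infty}\frac{\sum_{k=1}^nR_k-M_n}{n\log n}=1,\qquad\liminf_{n\to\infty}\frac{M_n\log\log n}n=1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $P(X_n>t)=1/t$, and $\log X_n$ is exponential with mean $1$. For the sequence $(X_n)$, statements (i) and (iii) are classical, and the two statements in (iv) are cases of theorems of Mori \cite{Mo} and Barndorff-Nielsen \cite{BN}. Since $R_k,X_k\ge1$ and $\sum|R_k-X_k|<\infty$, replacing $X_k$ by $R_k$ changes the sums, the maxima and the logarithms of the products by almost surely bounded amounts. This proves (i), (iii) and (iv).

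For the Engel, Pierce and Sylvester series, $R_k$ equals respectively
\[
\frac{B_{k+1}}{B_k},\qquad\frac{B_{k+1}}{B_k+1},\qquad\frac{B_{k+1}}{B_k(B_k+1)}.
\]
So the quantity in (ii) equals $B_1\Pi_n$ in the first case and $B_1\Pi_n\prod_{k\le n}(1+1/B_k)$ in the other two. The last product converges almost surely, by Proposition \ref{moments}.
\end{proof}

\section{A characterization for Oppenheim series}

For series with a fixed digit rule, condition (B) is exactly what is needed. No regularity of the rule is assumed.

\begin{theorem}\label{char}
Let $F(t)=t$, $q_n=0$ and $\varphi_n=\varphi$ for all $n$, where $\varphi:\mathbb N\to\mathbb N$ is arbitrary. Suppose that the steps are all direct or all alternating. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are no two integers $h\ne k$ with $\varphi(h)\le k$ and $\varphi(k)\le h$.
\item[(ii)] For every $\mu$ satisfying \textup{(A)} and every $y>0$, we have $\mu(M_n\le ny)\to e^{-1/y}$.
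\item[(iii)] No non-atomic self-similar measure on $[0,1]$ is carried by the set $\{\sup_nR_n<\infty\}$.
\end{enumerate}
If $\varphi$ is nondecreasing, these statements hold if and only if $\varphi(h)\ge h$ for all $h$.
\end{theorem}

\begin{proof}
Corollary \ref{extremes} shows that (i) implies (ii). Statement (ii) implies (iii), since $M_n/n\to0$ wherever $(R_n)$ is bounded.

Suppose that (i) fails for a pair $h<k$. Then $\varphi(k)\le h<k$ and $\varphi(h)\le k$, so the words $(k)$, $(k,k)$ and $(k,h,k)$ define nonempty cylinders $I$, $I'$ and $I''$. The last two are disjoint subintervals of $I$. Consider the affine contractions
\[
A_1=(U_2|_{I'})^{-1}\circ U_1:\ I\to I',\qquad A_2=(U_3|_{I''})^{-1}\circ U_1:\ I\to I'',
\]
extended to the closure of $I$. For $n\ge1$, the pair $(B_{n+1},U_{n+1})$ is a function of $(B_n,U_n)$ which does not depend on $n$. Hence $A_1$ places the digit $k$ in front of the expansion of a point of $I$, and $A_2$ places the digits $k,h$ in front of it.

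A common fixed point of the two maps would be a common endpoint of $I'$ and $I''$. It would then belong to the open interval $I$, and so to $A_1(I)=I'$, which is impossible. Therefore the self-similar measure generated by $A_1$ and $A_2$ with equal weights has no atoms. All but countably many points of its support have all their digits in $\{h,k\}$, and at these points $R_n\le k$ for all $n$. Thus (iii) fails.

Finally, $\varphi(h)\ge h$ for all $h$ implies (i). If $\varphi$ is nondecreasing and $\varphi(k)<k$ for some $k$, then the pair $k-1$, $k$ violates (i).
\end{proof}

\section{Discussion}

For Lebesgue measure, the results of \cite{GH} need a Lipschitz condition on $F$ but no curvature. For singular measures, condition (C) in Theorem \ref{main} cannot be replaced by a Lipschitz condition, as the following example shows.

\begin{proposition}
There is an expansion satisfying \textup{(B)}, with $F$ bi-Lipschitz and $H$ convex, such that for all $n,j\ge1$ the set $\{M_n<3^j\}$ has Lebesgue measure $(1-3^{-j})^n$ and Cantor measure $(1-2^{-j})^n$.
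\end{proposition}

\begin{proof}
Let $H(3^j)=3^{-j}$ for $j\ge0$, and let $H$ be affine on each interval $[3^j,3^{j+1}]$. Its slope there is $-3^{-2j-1}$, so $H$ is convex and $1/3\le F'\le3$ almost everywhere. Take $q_n=0$ and direct steps, and let $\varphi_n(h)$ be the least power of $3$ that is at least $h$.

Every $T_n$ is a power of $3$, and by induction every cylinder is a triadic interval. Given $B_1,\dots,B_n$, the variable $U_n$ is therefore uniform under Lebesgue measure, and it has the Cantor distribution under the Cantor measure. Since $R_n\ge3^j$ if and only if $U_n\le3^{-j}$, the two formulas follow.
\end{proof}

In this example $M_n$ has order $n$ for Lebesgue measure and order $n^{\log3/\log2}$ for the Cantor measure. The agreement found in Theorem \ref{main} for the classical expansions is thus a consequence of the curvature of $u\mapsto1/u$.

\medskip\noindent
Theorem \ref{char} concerns all the measures in (A) at once. When (B) fails it produces one exceptional measure, and it does not decide what happens for a given one. In particular, we do not know whether the L\"uroth digits obey the Fr\'echet law for the Cantor measure. Our method does not apply to that case, because the frequency $T_n$ is equal to $1$ at every step.

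\begin{thebibliography}{99}\small

\bibitem{ACWW} A. Algom, Y. Chang, M. Wu and Y.-L. Wu, Van der Corput and metric theorems for geometric progressions for self-similar measures, arXiv:2401.01120.

\bibitem{ARW} A. Algom, F. Rodriguez Hertz and Z. Wang, Polynomial Fourier decay and a cocycle version of Dolgopyat's method for self conformal measures, arXiv:2306.01275.

\bibitem{BB} S. Baker and A. Banaji, Polynomial Fourier decay for fractal measures and their pushforwards, \emph{Math. Ann.} 392 (2025); arXiv:2401.01241.

\bibitem{BS} S. Baker and T. Sahlsten, Spectral gaps and Fourier dimension for self-conformal measures with overlaps, arXiv:2306.01389.

\bibitem{BN} O. Barndorff-Nielsen, On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables, \emph{Math. Scand.} 9 (1961), 383--394.

\bibitem{BHZ} T. B\'enard, W. He and H. Zhang, Khintchine dichotomy for self-similar measures, arXiv:2409.08061.

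\bibitem{BP} I. Berkes and W. Philipp, Approximation theorems for independent and weakly dependent random vectors, \emph{Ann. Probab.} 7 (1979), 29--54.

\bibitem{Ca} J. W. S. Cassels, On a problem of Steinhaus about normal numbers, \emph{Colloq. Math.} 7 (1959), 95--101.

\bibitem{CM} Y. Chang and J. Ma, Some distribution results of the Oppenheim continued fractions, \emph{Monatsh. Math.} 184 (2017), 379--399.

\bibitem{ERS} P. Erd\H os, A. R\'enyi and P. Sz\"usz, On Engel's and Sylvester's series, \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 1 (1958), 7--32.

\bibitem{FWW} A.-H. Fan, B.-W. Wang and J. Wu, Arithmetic and metric properties of Oppenheim continued fraction expansions, \emph{J. Number Theory} 127 (2007), 64--82.

\bibitem{Gbook} J. Galambos, \emph{Representations of Real Numbers by Infinite Series}, Lecture Notes in Math. 502, Springer, 1976.

\bibitem{G76} J. Galambos, The rate of growth of the denominators in the Oppenheim series, \emph{Proc. Amer. Math. Soc.} 59 (1976), 9--13.

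\bibitem{Gi} R. Giuliano, Convergence results for Oppenheim expansions, \emph{Monatsh. Math.} 187 (2018), 509--530.

\bibitem{GH} R. Giuliano and M. Hadjikyriakou, On the limit distribution of extremes of generalized Oppenheim random variables, arXiv preprint, version of May 2024.

\bibitem{HS} M. Hochman and P. Shmerkin, Equidistribution from fractal measures, \emph{Invent. Math.} 202 (2015), 427--479.

\bibitem{K} R. Kaufman, On Bernoulli convolutions, \emph{Contemp. Math.} 26 (1984), 217--222.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{Mo} T. Mori, Stability for sums of i.i.d.\ random variables when extreme terms are excluded, \emph{Z. Wahrsch. Verw. Gebiete} 40 (1977), 159--167.

\bibitem{Re} A. R\'enyi, A new approach to the theory of Engel's series, \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 5 (1962), 25--32.

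\bibitem{Ru} L. R\"uschendorf, On the distributional transform, Sklar's theorem, and the empirical copula process, \emph{J. Statist. Plann. Inference} 139 (2009), 3921--3927.

\bibitem{Sh} J. O. Shallit, Metric theory of Pierce expansions, \emph{Fibonacci Quart.} 24 (1986), 22--40.

\bibitem{SW} D. Simmons and B. Weiss, Random walks on homogeneous spaces and Diophantine approximation on fractals, \emph{Invent. Math.} 216 (2019), 337--394.

\bibitem{V} W. Vervaat, \emph{Success Epochs in Bernoulli Trials, with Applications in Number Theory}, Mathematical Centre Tracts 42, Amsterdam, 1972.

\bibitem{W} D. Williams, On R\'enyi's `record' problem and Engel's series, \emph{Bull. London Math. Soc.} 5 (1973), 235--237.

\bibitem{Wu} J. Wu, A problem of Galambos on Engel expansions, \emph{Acta Arith.} 92 (2000), 383--386.

\end{thebibliography}

\end{document}
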